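# The Minimax Value of Labeled and Unlabeled Data under Unknown Source Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision infers labels from noisy sources, using a model that can be fit with or without ground truth. Chen et al. (2021) compared these two options for particular method-of-moments estimators when $d$ dependencies among $m$ sources go unmodeled. How much better can any estimator do? For sources of small total strength $s$ and dependencies of bounded weight, we determine the large-sample minimax risk up to universal constants, for every mix of labeled and unlabeled data and for both $d\le m/2$ and $d\ge m-1$. Up to $m/2$ unknown dependencies are free, and a labeled point is worth $\Theta(1/s)$ unlabeled points. From $m-1$ dependencies on, every estimator pays an additional price that carries the factor $d/m$. For fixed $s$, the value of a label climbs from $1/s$ to $1/s^3$ as $d$ passes the scale $m^{3/2}$. The two data types also become complements. The risk can scale with the geometric mean of the two sample sizes, and the optimal estimator can beat every linear combination of labeled and unlabeled estimates by a factor of $m/\log m$.

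## 1 Introduction

Ground-truth labels are costly, while the votes of heuristic sources are cheap. Chen, Cohen-Wang, Mussmann, Sala and Ré (2021) asked how many unlabeled points one labeled point is worth when the sources have unknown dependencies. They analyzed an Ising model with $m$ sources and $d$ disjoint dependent pairs. They bounded the standing bias of the triplet estimator by $O(d/m)$, and removed it with a median once the sample is large enough to expose the weakest dependency. They concluded that the corrected *data value ratio* is sublinear in the number of unlabeled points, and proposed combining the two data types linearly.

These results, including the lower bound in their appendix, concern specific estimators. They leave open which costs of misspecification are unavoidable, particularly when dependencies overlap or are too weak to detect individually.

We prove a lower bound against all estimators and give an estimator that matches it, logarithms included. We first decompose the information in the two data types (Theorem 1). This reduces learning to a Gaussian problem in which an adversary spreads $d$ outliers over the rows of a matrix. Solving that problem (Proposition 1) gives our main result, the minimax risk (Theorem 2).

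We then revisit the two applications of Chen et al. The optimal data value ratio is bounded in the sample size, and we find its order in terms of $m$, $d$ and the source strength (Corollary 1). We also find the largest possible gain from combining the data types, and show that linear combinations can miss all of it (Corollary 2).

## 2 Related Work

**Weak Supervision.** Fu et al. (2020) give upper and lower bounds for parameter estimation when the dependency graph is known. Varma et al. (2019) study recovery of the graph, building on sparse plus low-rank decomposition (Chandrasekaran et al., 2012). Balasubramanian et al. (2026) separate Ising aggregation from naive Bayes at the population level. We assume no minimum edge strength, so the graph need not be recoverable.

**Semi-Supervised Learning.** The relative value of the two data types goes back to Castelli and Cover (1996). For symmetric two-Gaussian mixtures, Ţifrea et al. (2023) show that using both cannot improve on the better of the supervised and unsupervised rates. Our rate for $d\le m/2$ has the same form as theirs. For $d\ge m-1$ the analogous conclusion fails.

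**Robust Estimation.** The closest technical work is Carpentier et al. (2021), who estimate one Gaussian location under one-sided mean shifts; Kotekal and Gao (2025) treat two-sided shifts. From the former we take the use of Chebyshev moment matching and deconvolution, and our exponent $3/2$ on a logarithm already appears in their rate. Our problem has many locations, a shared outlier budget and a trusted sample. Our estimator also borrows the idea of certifying a small bias by a small variance (Diakonikolas et al., 2016), and a comparison step in the style of Lepski (1991).

**Ising Models.** It is well known that hiding a spin creates higher-order interactions (see Montúfar and Rauh, 2016). Variance lower bounds for quadratic forms appear in Dagan et al. (2021). We need a dimension-free bound that reaches fourth-order interactions (Lemma 2).

## 3 Background and Problem Setting

**Setup.** A label $Y\in\{\pm1\}$ is accompanied by votes $\lambda\in\{\pm1\}^m$. We observe $n_L$ independent copies of $(Y,\lambda)$ and $n_U$ further independent copies of $\lambda$. Let $n=n_L+n_U$.

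**Theoretical model.** We use the Ising model of Chen et al. with balanced classes:
$$\Pr(Y,\lambda)\propto\exp\big(Y\,\theta\cdot\lambda+Q_J(\lambda)\big),\qquad Q_J(\lambda)=\sum_{i<j}J_{ij}\lambda_i\lambda_j .$$
Arrays such as $J$ are symmetric with zero diagonal, and $\|J\|^2=\sum_{i<j}J_{ij}^2$. The class $\mathcal P$ consists of the models in which

- $\theta\in[\gamma,2\gamma]^m$;
- $J\ge0$, with at most $d$ nonzero pairs, forming any graph;
- $\max_i\sum_jJ_{ij}\le1/2$.

We call $s=m\gamma^2$ the total strength. **Throughout, $m\ge25$ and $s\le s_0$, a small universal constant.** The class $\mathcal P$ lies in the interior of the compact set
$$\Omega=\Big\{(\theta,J):\ \theta\in[\gamma/2,3\gamma]^m,\ \max_i\textstyle\sum_j|J_{ij}|\le3/4\Big\}.$$

**Inference.** A learner may output any soft label $\widetilde y:\{\pm1\}^m\to[-1,1]$. The optimal one is $\tanh(\theta\cdot\lambda)$.

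**Evaluating the model.** We consider two losses. The *excess generalization error* is the expected cross-entropy of $\widetilde y$ minus $H(Y|\lambda)$. The *accuracy error* is $\|\widetilde a-a\|^2$, where $a_i=\mathbb E[\lambda_iY]$. Once $\widetilde a$ is clipped to $[-\frac12,\frac12]^m$, the latter is within a constant factor of the parameter estimation error of Chen et al.

Let $\mathfrak R(n_L,n_U)$ be the minimax expected loss over $\mathcal P$. Our results on $\mathfrak R$ hold for either loss.

The symbols $\lesssim$, $\asymp$, $O(\cdot)$, $c$ and $C$ involve only universal constants unless stated otherwise. Statements about $\mathfrak R$ hold for all sufficiently large $n$, along any sequence on which $m,d,\gamma$ are fixed and $n_L/n$ converges. The worst case is taken separately at each $n$, so it includes dependencies that shrink with $n$.

## 4 Theoretical Results

Section 4.1 identifies what each data type measures. Section 4.2 states the minimax risk, and Section 4.3 describes the correction that attains it.

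### 4.1 Decomposition of the Information

Define $B_{ij}=\theta_i\theta_j+J_{ij}$. Moving $(\theta,J)$ in the direction $(v,K)$ moves $B$ in the direction
$$\dot B_{ij}=\theta_iv_j+v_i\theta_j+K_{ij}.$$
Let $I_L$ and $I_U$ be the Fisher information of one labeled point and of one unlabeled point in that direction.

**Theorem 1.** *On $\Omega$, the law of $\lambda$ determines $(\theta,J)$, and*
$$I_L\asymp\|\dot B\|^2+\|v\|^2,\qquad I_U\gtrsim\|\dot B\|^2+s^3\|v\|^2 .$$
*At $J=0$ the second bound also holds with $\lesssim$.*

Both data types measure $B$ equally well. When it comes to separating $B$ into accuracy and dependence, an unlabeled point counts as $s^3$ of a labeled point. We therefore define the effective number of labels
$$N=n_L+s^3n_U.$$

### 4.2 Scaling of the Minimax Error

**Theorem 2.** *Let $\ell=\log(em^2/d)$ and $\Lambda=\log(e+sn/N)$. Then*
$$\mathfrak R(n_L,n_U)\asymp\Psi:=\min\Big\{\frac mN,\ \frac m{sn}+\Pi\Big\},$$
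*where $\Pi=0$ if $d\le m/2$, and*
$$\Pi=\frac dm\Big(\frac{\ell}{N}+\frac1{\gamma\sqrt{nN}\,\Lambda^{3/2}}\Big)\qquad\text{if } m-1\le d\le\binom m2 .$$

Informally, the terms arise as follows.

- **Ignoring sparsity.** Fitting all pairwise dependencies costs $m/N$.
- **Sampling noise.** Reading $\theta$ off $B$ costs $m/(sn)$, even when $J=0$.
- **Full stars.** With $m-1$ edges at one source, its weight can change while $B$ stays fixed. About $d/m$ sources can be hidden this way, and not knowing which ones costs the factor $\ell$.
- **Partial stars.** Up to logarithms, $k$ weak edges at a source conceal a change of $k/(m\gamma\sqrt n)$ in its weight. The effective labels expose changes beyond $1/\sqrt N$. Equating the two and charging $1/N$ to each of $d/k$ sources gives the last term.

### 4.3 Correcting for Misspecification

Taking logarithms makes the structure of $B$ additive:
$$\log B_{ij}=\log\theta_i+\log\theta_j+\log\big(1+J_{ij}/(\theta_i\theta_j)\big).\tag{1}$$
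The last term is nonnegative and sparse. Our estimator fits the model on $\Omega$ by maximum likelihood, and then treats the fitted $\log\theta$ and $\log B$ as data in the following problem.

In problem $\mathcal G(t)$ we estimate $\mu\in\mathbb R^m$ in squared error from
$$W_i=\mu_i+t\eta_i,\qquad Z_{ij}=\mu_i+\mu_j+K_{ij}+\xi_{ij}\quad(i<j).$$
The $\eta_i$ and $\xi_{ij}$ are independent standard normals. The unknown array $K\ge0$ has at most $d$ nonzero pairs.

**Proposition 1.** *For every $t>0$, the minimax risk of $\mathcal G(t)$ is of order $\rho(t)=\min\{mt^2,1+\beta\}$. Here $\beta=0$ if $d\le m/2$, and*
$$\beta=\frac dm\Big(t^2\ell+\frac t{\log^{3/2}(e+mt^2)}\Big)\qquad\text{if } m-1\le d\le\binom m2 .$$
*The lower bound already holds over a finite set of parameters.*

For $d\le m/2$, a low quantile of triplet estimates suffices. This is close to the median correction of Chen et al. For larger $d$, the estimator measures the contamination of each row of $Z$ and decides, source by source, whether to fall back on $W_i$.

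## 5 Applications

### 5.1 Understanding the value of labeled data

We apply the definition of Chen et al. to minimax risks. Let
$$V(n_U)=\frac{n_U}{\min\{n_L:\mathfrak R(n_L,0)\le\mathfrak R(0,n_U)\}}.$$

**Corollary 1.** *For large $n_U$, we have $V(n_U)\asymp1/s$ if $d\le m/2$. If $d\ge m-1$, then*
$$V(n_U)\asymp\min\Big\{\frac1{s^3},\ \frac1s+\frac{d\log(em^2/d)}{m^2s^3}+\frac{d}{m^{3/2}s^2\log^{3/2}(1/s)}\Big\}.$$

- **Few dependencies.** Disjoint pairs satisfy $d\le m/2$. The sublinear ratio of Chen et al. thus improves to the well-specified value $1/(m\gamma^2)$, with no condition on the weakest dependency, and it improves no further.
- **Weak sources.** For fixed $m$ and $s\to0$, a budget of $m-1$ edges already changes the growth of $V$ from $s^{-1}$ to $s^{-3}$.
- **Many sources.** For fixed $s$ and $m\to\infty$, dependencies are free when $d\ll m^{3/2}$. They cost as much as the complete graph when $d\gg m^{3/2}$. In particular, no correction retains the well-specified rate throughout $d=o(m^2)$.

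### 5.2 Combining labeled and unlabeled data

Define the gain from combining as $\min\{\mathfrak R(n_L,0),\mathfrak R(0,n_U)\}/\mathfrak R(n_L,n_U)$. Let $\widetilde a^L$ be the sample mean of $\lambda Y$ over the labeled points.

**Corollary 2.** *Let $n_L,n_U\to\infty$.*

*(a) If $d=\lceil m^{3/2}\rceil$, $s\le m^{-1/2}$ and $1\le sn_U/n_L\le m/\log^5m$, then*
$$\mathfrak R(n_L,n_U)\asymp\frac{m}{\sqrt{s\,n_Ln_U}\ \log^{3/2}(e+sn_U/n_L)} .$$

*(b) The gain is $O(1)$ if $d\le m/2$, and $O(m/\log m)$ if $d\ge m-1$.*

*(c) Let $m$ be large, $d=m-1$, $\gamma=1/m$ and $n_U=m^2n_L$. Then $\mathfrak R\asymp(\log m)/n_L$, and the gain is of order $m/\log m$. However, every estimator $\alpha\widetilde a^U+(1-\alpha)\widetilde a^L$ has worst-case accuracy error $\gtrsim m/n_L$. Here $\widetilde a^U$ is any function of the unlabeled sample, and the scalar $\alpha$ may depend on all of the data.*

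Part (c) covers both the optimally weighted combination and the James–Stein combination considered by Chen et al.

## 6 Conclusion

We have found how far the correction, valuation and combination results of Chen et al. can be improved for weak sources. Their standing bias can be removed entirely, but the factor $d/m$ returns in the coefficient of $1/n$ once the dependencies can form a full star.

The result has limits. It is asymptotic in $n$, and assumes balanced classes, $s\le s_0$ and bounded dependency weight per source. For $m/2<d<m-1$ we have only the bounds given by monotonicity in $d$. The matching estimator knows $d$ and $\gamma$, and we do not claim that its likelihood step is computationally efficient.

# Supplementary Materials

## A Glossary

| Symbol | Used for |
|---|---|
| $x$ | $Y\lambda$, which is independent of $Y$ and has law $\propto\exp(\theta\cdot x+Q_J(x))$ |
| $D_if$ | $\frac12\big(f\vert_{x_i=1}-f\vert_{x_i=-1}\big)$ |
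| $D_S$, $x^S$, $\theta^S$ | products of $D_i$, $x_i$, $\theta_i$ over $i\in S$ |
| $\varphi$ | $\log\cosh$ |
| $\phi$, $\Phi$ | standard normal density and distribution function |

## B Proofs

### B.1 Proof of Theorem 1

We have $\log\Pr(\lambda)=\varphi(\theta\cdot\lambda)+Q_J(\lambda)+\text{const}$, an even function of $\lambda$. Hence
$$I_L=\operatorname{Var}(v\cdot x+Q_K),\qquad I_U=\operatorname{Var}(f+Q_K),\qquad f(x)=(v\cdot x)\tanh(\theta\cdot x).$$

**Labeled data.** Lemma 1 gives $I_L\lesssim\|v\|^2+\|K\|^2$. Lemma 2, restricted to $|S|\le2$, gives $I_L\gtrsim\|v+Ka\|^2+\|K\|^2$. The claim follows because $\|a\|\le1$ and $\|\dot B-K\|\lesssim\sqrt s\|v\|$.

**Unlabeled data.** Fix $S$ with $|S|=r\in\{2,4\}$. Let $z$ be $x$ with its coordinates in $S$ replaced by independent uniform variables on $[-1,1]$. By Lemma 1, $\mathbb Ezz^\top\preceq5I$. The fundamental theorem of calculus gives
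$$D_S\,\varphi(\theta\cdot x)=\theta^S\,\mathbb E\big[\varphi^{(r)}(\theta\cdot z)\mid x\big].\tag{2}$$
Since $\varphi$ is even and has bounded derivatives,
$$|\varphi^{(r)}(h)-\varphi^{(r)}(0)|\lesssim h^2,\qquad|\varphi^{(r+1)}(h)|\lesssim|h|.$$
Differentiate (2) in $\theta$ along $v$ at fixed $x$, and then take expectations. With $u_i=v_i/\theta_i$, Cauchy–Schwarz yields
$$\mathbb ED_Sf=\theta^S\Big[\big(\varphi^{(r)}(0)+O(s)\big)\sum_{i\in S}u_i+O(\sqrt s\|v\|)\Big].\tag{3}$$

For $r=4$ we have $\varphi^{(4)}(0)=-2$ and $D_SQ_K=0$. Since $|u_i|\ge|v_i|/(3\gamma)$,
$$\sum_{|S|=4}\Big(\sum_{i\in S}u_i\Big)^2=\binom{m-2}3\|u\|^2+\binom{m-2}2\Big(\sum_iu_i\Big)^2\gtrsim\frac{m^4\|v\|^2}{s}.\tag{4}$$
The squares of the terms $O(\sqrt s\|v\|)$ sum to $O(m^4s\|v\|^2)$, which (4) absorbs for small $s_0$. Lemma 2 now gives
$$I_U\gtrsim\gamma^8m^4\|v\|^2/s=s^3\|v\|^2.$$

For $r=2$ we have $\varphi''(0)=1$, so (3) gives
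$$\mathbb ED_{\{i,j\}}(f+Q_K)=\dot B_{ij}+O\big(s\gamma(|v_i|+|v_j|)+\gamma^2\sqrt s\|v\|\big).$$
The squared errors sum to $O(s^3\|v\|^2)$. By Lemma 2, $\|\dot B\|^2\lesssim I_U+s^3\|v\|^2\lesssim I_U$.

**Reverse bound.** Write
$$f+Q_K=v\cdot\theta+Q_{\dot B}+(v\cdot x)\big(\tanh(\theta\cdot x)-\theta\cdot x\big).$$
At $J=0$ the coordinates of $x$ are independent and $\|a\|\le1$, so $\mathbb E(w\cdot x)^8\lesssim\|w\|^8$ for all $w$. By $|\tanh h-h|\le|h|^3$ and Hölder's inequality, the last term has second moment $O(s^3\|v\|^2)$. Lemma 1 gives $\operatorname{Var}Q_{\dot B}\lesssim\|\dot B\|^2$.

**Identifiability.** For $|S|=4$, let $F_S(\theta)$ be the average of (2) over *uniform* $x$. It is a Fourier coefficient of $\log\Pr(\lambda)$, so the law of $\lambda$ determines it. The estimates above also hold for uniform $x$. They show that $F_S/\theta^S=-2+O(s)$, and that this ratio has derivative $O(\sqrt s\|v\|)$ along $v$.

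Suppose that $\theta$ and $\theta'=\theta+v$ have the same $F_S$ for all $S$. Integrating the derivative of $\log|F_S|$ along the segment between them gives
$$\sum_{i\in S}\log(\theta_i'/\theta_i)=O(\sqrt s\|v\|).$$
Inequality (4) applies to $u_i=\log(\theta'_i/\theta_i)$ and gives $\|v\|^2/s\lesssim s\|v\|^2$. Thus $v=0$. The law of $\lambda$ then determines $J$ as well. ∎

### B.2 Proof of Theorem 2

Let $\nu=\lim N/n$ and $t=\gamma/\sqrt\nu$. Then $n\Psi\to\rho(t)/\gamma^2$. Note also that $\Psi\ge m/n$. By Theorem 1, the limiting information per observation satisfies
$$I\gtrsim\|\dot B\|^2+\nu\|v\|^2\ \text{ on }\Omega,\qquad I\le C_0\big(\|\dot B\|^2+\nu\|v\|^2\big)\ \text{ at }J=0.\tag{5}$$

**Lower bound.** Let $\gamma_0=3\gamma/2$, and consider
$$\theta=\gamma_0\mathbf 1+v/\sqrt n,\qquad J=K/\sqrt n.$$
Here $(v,K)$ ranges over a finite set with $K$ nonnegative and $d$-sparse. These models lie in $\mathcal P$ for large $n$. The family is smooth on a finite sample space, so it converges to the Gaussian shift experiment with information $I$.

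We use the asymptotic minimax theorem (Le Cam and Yang, 2000) in the following form. For a smooth vector-valued $F(\theta,J)$, the lower limit of $n$ times the minimax squared error for $F$ is at least the minimax squared error, in the limit experiment, for its derivative $\dot F$ along $(v,K)$.

By (5), the limit experiment can be simulated by adding noise to a more informative one. That experiment observes $v$ with noise variance $1/(C_0\nu)$, and observes $\dot B_{ij}=\gamma_0(v_i+v_j)+K_{ij}$ with noise variance $1/C_0$. After rescaling it is $\mathcal G(3t/2)$, with $\mu=\sqrt{C_0}\gamma_0v$. By Proposition 1, estimating $v$ there costs $\gtrsim\rho(t)/\gamma^2$ on a suitable finite set. It remains to relate each loss to $v$.

*Generalization error.* By Pinsker's inequality, the loss is at least $\frac12\mathbb E(\widetilde y-\tanh(\theta\cdot\lambda))^2$. For large $n$, we lose at most a factor of two by taking this expectation under the base model $(\gamma_0\mathbf 1,0)$. In that $L^2$ norm, $F=\tanh(\theta\cdot\lambda)$ satisfies
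$$\|\dot F\|^2=\mathbb E(v\cdot x)^2\operatorname{sech}^4(\theta\cdot x)\ge\mathbb E(v\cdot x)^2\big(1-2(\theta\cdot x)^2\big)\ge\tfrac12\|v\|^2 .$$
Projecting an estimate of $\dot F$ onto the range of $v\mapsto\dot F$ and inverting therefore estimates $v$ with at most twice the error.

*Accuracy error.* With $a_0=\tanh\gamma_0$, we have $\dot a=(1-a_0^2)(v+a_0K\mathbf 1)$. Hence
$$\frac{\dot a}{1-a_0^2}-a_0\dot B\mathbf 1=v-a_0\gamma_0\big((m-2)I_m+\mathbf{11}^\top\big)v.\tag{6}$$
The linear map on the right is within $O(s)$ of the identity. Replacing $\dot B$ by its noisy observation adds mean squared error $O(sm)$. So an estimator of $\dot a$ with risk $R$ gives an estimator of $v$ with risk $O(R+sm)$. Since $\rho(t)/\gamma^2\ge m$, we obtain $R\gtrsim\rho(t)/\gamma^2$ for small $s_0$.

**Upper bound.** Near $\mathcal P$, use the coordinates $\chi=(\log\theta_i,\log B_{ij})$. Let $\widehat\chi$ be the maximum likelihood estimate over $\Omega$.

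By Theorem 1, compactness and the implicit function theorem, $\widehat\chi$ is a smooth function of the empirical cell frequencies whenever these are within a fixed distance of their means. This fails with exponentially small probability. Whenever a step below is undefined, we output a default with bounded loss. The delta method and Hoeffding's inequality give the usual normal limit, with bounded moments of every order, uniformly over $\mathcal P$.

On $\mathcal P$ we have $\theta_i\ge\gamma$ and $B_{ij}\ge\gamma^2$, so (5) gives
$$I\gtrsim\gamma^4\Big(t^{-2}\sum_i\dot\chi_i^2+\sum_{i<j}\dot\chi_{ij}^2\Big).$$
Take $r_n=c\gamma^2\sqrt n$ with $c$ small. The limiting covariance $\Sigma(\chi)$ of $r_n(\widehat\chi-\chi)$ is then at most $\frac12\Sigma_0$, where $\Sigma_0$ is the noise covariance of $\mathcal G(t)$.

Add Gaussian noise with covariance $\Sigma_0-\Sigma(\widehat\chi)$ to $r_n\widehat\chi$, and call the result $(W,Z)$. Along any convergent sequence in $\mathcal P$, the density of $(W,Z)-r_n\chi$ converges pointwise to that of $\mathcal N(0,\Sigma_0)$. By Scheffé's lemma and compactness, the convergence holds in total variation, uniformly over $\mathcal P$. By (1), $r_n\chi$ is a valid mean vector for $\mathcal G(t)$, with $\mu=r_n\log\theta$.

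Apply the estimator $\widehat\mu$ from Proposition 1. Its error is at most $1+\|\text{noise}\|$ times a factor independent of $n$ and of the parameter, as noted at the end of Section B.3. Uniform integrability therefore transfers its risk bound. Clipping $\exp(\widehat\mu/r_n)$ to $[\gamma,2\gamma]^m$ gives $\widetilde\theta$ with
$$\mathbb E\|\widetilde\theta-\theta\|^2\lesssim\gamma^2\rho(t)/r_n^2\lesssim\Psi .$$

For generalization error, output $\widetilde y=\tanh(\widetilde\theta\cdot\lambda)$. The loss is an expected Bregman divergence of $\varphi$. Since $\varphi''\le1$, Lemma 1 bounds it by $\frac52\|\widetilde\theta-\theta\|^2$.

For accuracy error, regard $a$ as a smooth function of $(\theta,B)$ and output $a(\widetilde\theta,\widehat B)$, where $\widehat B$ is the maximum likelihood estimate. We have $\dot a=\operatorname{Cov}(x,v\cdot x+Q_K)$, so
$$\|\dot a\|^2\le4I_L\lesssim\|v\|^2+\|\dot B\|^2.$$
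Thus $\partial a/\partial B$ has bounded norm, and its rank is at most $m$. By (5), the limiting covariance of $\sqrt n(\widehat B-B)$ has bounded norm, so $\widehat B$ contributes $O(m/n)$. The Taylor remainder contributes $o(1/n)$. The total is $O(\Psi)$. ∎

### B.3 Proof of Proposition 1

In this section $\Lambda=\log(e+mt^2)$.

**Lower bound.** For each *ordered* pair $i\ne j$, give the learner
$$X_{ij}=\mu_i+K'_{ij}+\xi'_{ij}/\sqrt2,$$
with independent standard normal $\xi'_{ij}$. Here $K'\ge0$ need not be symmetric and has at most $d$ nonzero entries. The learner can simulate $Z_{ij}=X_{ij}+X_{ji}$. Multiplying all observations by $\sqrt2$ and reducing the noise in $W$, it suffices to treat unit noise in $X$ and noise level $t$ in $W$. The rows are now independent. We use three finitely supported priors.

*(i) No edges.* Draw each $\mu_i$ uniformly from $\{0,u\}$, where $u=\min(t,m^{-1/2})$. The two laws of a row have KL divergence at most 1. By the two-point bound, each row has Bayes risk at least $c_*u^2$ for a universal $c_*>0$. The total is $\gtrsim\min(mt^2,1)$. This settles $d\le m/2$, so assume $d\ge m-1$ from now on.

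*(ii) Full stars.* Form $r=\lfloor d/(m-1)\rfloor$ disjoint blocks of $M=\lfloor m/r\rfloor\ge2$ rows. In each block, choose one row $i$ uniformly. Set $\mu_i=-u$ and $K'_{ij}=u$ for all $j\ne i$, where $u^2=\frac12t^2\log M$. All other parameters are zero, so $X$ is pure noise.

Within a block, the likelihood ratio $U_i$ of choice $i$ against $\mu=0$ satisfies $\mathbb E_0U_i^2=\sqrt M$. The chosen row is therefore identified with probability at most
$$M^{-1}\mathbb E_0\max_iU_i\le M^{-1}(M\sqrt M)^{1/2}\le2^{-1/4}.$$
The risk is $\gtrsim ru^2\asymp(d/m)t^2\ell$.

*(iii) Partial stars.* We may assume $t\le\Lambda^{-3/2}$, since otherwise (ii) already dominates $\beta$. Set
$$k=\lceil\Lambda\rceil,\quad A=\frac{\sqrt k}8,\quad u=c_1t,\quad\epsilon=32k^{3/2}u,\quad y_j=\frac A2\Big(1-\cos\frac{j\pi}k\Big)\quad(0\le j\le k).$$
Then $\epsilon\le91c_1\le1/2$ for small $c_1$.

Lagrange interpolation gives $P(-u)=\sum_jw_jP(y_j)$ for every polynomial $P$ of degree at most $k$, where
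$$w_j=\prod_{i\ne j}\frac{y_i+u}{y_i-y_j}.$$
The weight $w_j$ has sign $(-1)^j$. Also $w_0\ge1$ and $\sum_jw_j=1$. Taking $P(y)=T_k(1-2y/A)$, with $T_k$ the Chebyshev polynomial, gives
$$\sum_j|w_j|=T_k(1+2u/A)\le\cosh\big(2k\sqrt{u/A}\big)=\cosh\sqrt\epsilon\le1+\epsilon .$$
In particular $\sum_{j\ge1}|w_j|\le\epsilon$. Define probability measures
$$\pi_0\propto\sum_{j\text{ even}}w_j\delta_{y_j},\qquad\pi_1\propto\delta_{-u}+\sum_{j\text{ odd}}|w_j|\delta_{y_j}.$$
They have the same normalizing constant, which is at least 1, and the same moments up to order $k$.

Under hypothesis $h\in\{0,1\}$, let $\mu_i=-hu$ and draw the means $\mu_i+K'_{ij}$ independently from $\pi_h$. Under both hypotheses, $K'_{ij}\ge0$ and $\Pr(K'_{ij}\ne0)\le\epsilon$.

For $j>k$, the $j$th moments of $\pi_0$ and $\pi_1$ differ by $|\Delta_j|\le u^j+\epsilon A^j\le2\epsilon A^j$. Since $\pi_0*\phi\ge\phi/2$, the Hermite expansion gives
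$$\chi^2(\pi_1*\phi\,\|\,\pi_0*\phi)\le2\sum_{j>k}\frac{\Delta_j^2}{j!}\le8\epsilon^2\sum_{j>k}\Big(\frac e{64}\Big)^j\le\epsilon^2e^{-2k}.$$
Because $mt^2\le e^k$, the KL divergence of a whole row, including $W_i$, is at most $1024c_1^2k^3e^{-k}+c_1^2$. This is at most 1 for small $c_1$.

Choose $h$ by independent fair coins in
$$r=\min\{m,\lfloor c_*d/(2m\epsilon)\rfloor\}$$
rows, and set the other rows to zero. For small $c_1$ we have $r\ge1$. The Bayes risk is at least $c_*ru^2$.

By Markov's inequality, this prior uses more than $d$ edges with probability at most $c_*/2$. Projecting estimates onto the range of the prior bounds the loss by $ru^2$. Some admissible parameter therefore has risk at least
$$c_*ru^2/2\asymp\min\{mt^2,\ (d/m)\,t\Lambda^{-3/2}\}.$$
Together, (i)–(iii) give the lower bound.

**Upper bound.** The estimator $W$ has risk $mt^2$, so it remains to attain $1+\beta$. Let $d_i$ be the number of nonzero entries in row $i$ of $K$.

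*Case $d\le m/2$.* For each $i$, consider the $\binom{m-1}2$ triplet statistics
$$\tfrac12(Z_{ij}+Z_{ik}-Z_{jk})=\mu_i+\tfrac12(K_{ij}+K_{ik}-K_{jk})+\tfrac{\sqrt3}2\zeta_{jk}.$$
The $\zeta_{jk}$ are standard normal, and are independent across disjoint pairs. Their empirical distribution function is an average, over maximum matchings, of means of $\lfloor(m-1)/2\rfloor$ independent indicators. By convexity of the exponential (Hoeffding, 1963, Section 5), it satisfies the hypothesis of Lemma 3.

The fraction of these statistics raised by $K$ is at most
$$1-\binom{m-1-d_i}2\Big/\binom{m-1}2\le\min\Big\{\frac{2d_i}{m-1},\,0.8\Big\}.$$
The fraction lowered is at most $d/\binom{m-1}2\le\min\{2/m,0.05\}$. Let $\widehat\mu_i$ be their $0.1$-quantile minus $\frac{\sqrt3}2\Phi^{-1}(0.1)$. By Lemma 3 and $\sum_id_i\le m$, the total risk is $\lesssim\sum_i(1/m+d_i^2/m^2)\lesssim1$.

*Case $d\ge m-1$.* Let $\sigma=\sqrt{1+t^2}$. For fixed $i$ and $j\ne i$,
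$$\frac{Z_{ij}-W_i-W_j}\sigma=-\frac{t\eta_i}\sigma+\frac{K_{ij}}\sigma+\frac{\xi_{ij}-t\eta_j}\sigma .$$
The last terms are independent standard normals, independent of $\eta_i$. Apply Lemma 4 with $t/\sigma$ in place of $t$, and set $\widehat\mu_i=W_i+\sigma\widehat\delta$. Summing over $i$ bounds the risk by a constant times
$$\sigma^2+\frac dm\Big(t^2\ell+\frac{\sigma t}{\log^{3/2}(e+mt^2/\sigma^2)}\Big)+mt^2e^{-\ell}.$$
Here $\sigma^2\lesssim1+(d/m)t^2$ and $mt^2e^{-\ell}\le(d/m)t^2$. The fraction inside the parentheses is $O(t\Lambda^{-3/2})$ if $t\le1$, and $O(t^2)$ otherwise. The risk is therefore $O(1+\beta)$.

Finally, we record the error bound used in Section B.2. In the first case, the quantile lies between the extreme values of $\mu_i+\frac{\sqrt3}2\zeta_{jk}$. In the second, $|\widehat\mu_i-W_i|\le2t\sqrt\ell$. So $\|\widehat\mu-\mu\|$ is at most $1+\|\text{noise}\|$ times a factor depending only on $m,d,t$. ∎

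### B.4 Proofs of Corollaries 1 and 2

Theorem 2 gives $\mathfrak R(n_L,0)\asymp m/n_L$. Hence $V(n_U)\asymp n_U\mathfrak R(0,n_U)/m$ for large $n_U$. Substituting $N=s^3n_U$ and $\gamma=\sqrt{s/m}$ proves Corollary 1.

For Corollary 2(a), put $\kappa=sn_U/n_L$. Since $1\le\kappa\le s^{-2}$, we have $N\asymp n_L$ and $n\asymp n_U$. Thus
$$\Psi\asymp\frac m{n_L}\min\Big\{1,\ \frac1\kappa+\frac{\log m}{\sqrt m}+\frac1{\sqrt\kappa\log^{3/2}(e+\kappa)}\Big\}.$$
The last term determines the order when $1\le\kappa\le m/\log^5m$.

For (b), if $d\le m/2$ then $\Psi\asymp m/(n_L+sn_U)$, so the gain is $O(1)$. Now let $d\ge m-1$. If $n_L\le s^3n_U$, discarding the labeled points changes $N$ and $n$ only by constant factors. Otherwise $\Psi\gtrsim(\log m)/n_L$, because $(d/m)\ell\gtrsim\log m$.

For (c), substitution gives $\mathfrak R(n_L,n_U)\asymp(\log m)/n_L$ and $\mathfrak R(0,n_U)\asymp(m\log m)/n_L$. This gives the stated gain.

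To bound linear combinations, let $h=\sqrt{m/n_L}$. Compare the base model $(\gamma_0\mathbf 1,0)$ with the model obtained by setting $\theta_1=\gamma_0-h$ and $J_{1j}=\gamma_0h$ for all $j\ne1$. This perturbation has $\dot B=0$. By Theorem 1, the unlabeled samples have KL divergence $O(n_Us^3h^2)=O(1)$ for large $n$. By (6), the accuracy vectors are $\gtrsim h$ apart. So under one of the two models, the error $e_U=\widetilde a^U-a$ has norm $\gtrsim h$ with probability $\gtrsim1$.

The error $e_L=\widetilde a^L-a$ is centered and independent of $e_U$. By the central limit theorem, $\|e_L\|\ge h/2$ with probability at least $3/4$. By Lemma 1 and Chebyshev's inequality, its component along $e_U$ exceeds $h/4$ in size with probability at most $64/m$. Hence, with probability $\gtrsim1$, both errors have norm $\gtrsim h$ and $|e_U\cdot e_L|\le\frac12\|e_U\|\|e_L\|$. On that event, every real $\alpha$ satisfies
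$$\|\alpha e_U+(1-\alpha)e_L\|^2\ge\tfrac12\big(\alpha^2\|e_U\|^2+(1-\alpha)^2\|e_L\|^2\big)\gtrsim h^2 .\qquad∎$$

## C Auxiliary Lemmas

**Lemma 1** (Variance upper bounds). *On $\Omega$, we have $\operatorname{Cov}(x)\preceq4I$, $\|a\|\le12\sqrt s$ and $\mathbb Exx^\top\preceq5I$. Moreover, $\operatorname{Var}(v\cdot x+Q_K)\lesssim\|v\|^2+\|K\|^2$.*

*Proof.* We use the Poincaré inequality under Dobrushin's condition (Wu, 2006). For an Ising model with arbitrary fields and $\max_i\sum_j|J_{ij}|\le w<1$, it states that
$$\operatorname{Var}f\le(1-w)^{-1}\sum_i\mathbb E\operatorname{Var}(f\mid x_{-i}).$$
With $w=3/4$, this gives $\operatorname{Var}f\le4\sum_i\mathbb E(D_if)^2$, and so $\operatorname{Cov}(x)\preceq4I$ for any fields. The mean of $x$ vanishes at zero field, so $a=\int_0^1\operatorname{Cov}_{u\theta,J}(x)\,\theta\,du$ has norm at most $4\|\theta\|\le12\sqrt s$. The bound on $\mathbb Exx^\top$ follows. Finally, $\operatorname{Var}(v\cdot x+Q_K)\le4\mathbb E\|v+Kx\|^2\lesssim\|v\|^2+\|K\|^2$. ∎

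**Lemma 2** (Variance lower bound). *On $\Omega$, every function $f$ satisfies*
$$\sum_{1\le|S|\le4}(\mathbb ED_Sf)^2\lesssim\operatorname{Var}f .$$

*Proof.* Let $\psi_S=x^S/\big(2^{|S|}\Pr(x_S\mid x_{-S})\big)$. Conditioning on $x_{-S}$ shows that $\mathbb E[\psi_Sf]=\mathbb ED_Sf$. In particular $\mathbb E\psi_S=0$. It therefore suffices to bound the operator norm of the Gram matrix $\mathbb E[\psi_S\psi_T]=\mathbb ED_S\psi_T$.

For $F=\sum_U\widehat F(U)x^U$, define $\|F\|_*=\sum_U2^{|U|}|\widehat F(U)|$. This norm is submultiplicative, so $\|e^F\|_*\le e^{\|F\|_*}$. It also satisfies $\sum_S\|D_SF\|_\infty\le\|F\|_*$. Summing over the sets $U$ of flipped coordinates,
$$\psi_T=\frac{x^T}{2^{|T|}}\sum_{U\subseteq T}\exp\Big(-2\sum_{i\in U}\theta_ix_i-2\sum_{i\in U,\,j\notin U}J_{ij}x_ix_j\Big).$$
For $|T|\le4$, each exponent has $\|\cdot\|_*\le48\gamma+24$. Hence $\sum_S|\mathbb ED_S\psi_T|\le\|\psi_T\|_*\lesssim1$. The Gram matrix is symmetric with bounded absolute column sums, so its norm is bounded. ∎

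**Lemma 3** (Contaminated quantiles). *Suppose that the empirical distribution function $F$ of a finite family of standard normals satisfies*
$$\Pr(|F(z)-\Phi(z)|\ge y)\le2e^{-my^2/2}\qquad\text{for all } z\in\mathbb R,\ y>0.$$
*Raise a fraction at most $\epsilon_+$ of the values and lower a fraction at most $\epsilon_-$. If $0.05\le p-\epsilon_-$ and $p+\epsilon_+\le0.9$, the resulting $p$-quantile estimates $\Phi^{-1}(p)$ with mean squared error $O(1/m+\epsilon_+^2+\epsilon_-^2)$.*

*Proof.* Let $q_u$ be the original $u$-quantile. The new quantile lies in $[q_{p-\epsilon_-},q_{p+\epsilon_+}]$, and $\Phi^{-1}$ is Lipschitz on $[0.05,0.9]$. So it suffices to show that $\mathbb E(q_u-\Phi^{-1}(u))^2\lesssim1/m$ for $u$ in that interval.

For $y\le1$, a deviation larger than $y$ forces $|F-\Phi|\ge cy$ at one of the points $\Phi^{-1}(u)\pm y$. This has probability at most $4e^{-c^2my^2/2}$. Integrating handles deviations up to 1. At least $5\%$ of the variables have absolute value at least $|q_u|$, so $\mathbb Eq_u^4\le60$. Cauchy–Schwarz then handles deviations beyond 1. ∎

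**Lemma 4** (Correcting one source). *Let $X_j=\delta+K_j+\xi_j$ for $1\le j\le m-1$, where $\delta\sim\mathcal N(0,t^2)$ and the $\xi_j\sim\mathcal N(0,1)$ are all independent. The $K_j\ge0$ are fixed, and an unknown fraction $\epsilon$ of them are nonzero. Let $\Lambda=\log(e+mt^2)$. For each $\ell\ge1$, there is an estimator with $|\widehat\delta|\le2t\sqrt\ell$ and*
$$\mathbb E(\widehat\delta-\delta)^2\lesssim\frac1m+\epsilon\big(t^2\ell+t\Lambda^{-3/2}\big)+t^2e^{-\ell}.$$

*Proof.* Put $\kappa=mt^2$ and $\tau=2t\sqrt\ell$. If $\kappa\le1$, output 0. Assume from now on that $\kappa>1$.

For any estimator in $[-\tau,\tau]$, the event $|\delta|>\tau$ contributes at most $4\mathbb E[\delta^2;|\delta|>\tau]\lesssim t^2e^{-\ell}$. If $\epsilon>1/4$, its complement contributes at most $4\tau^2\lesssim\epsilon t^2\ell$. In the analysis we may therefore assume $\epsilon\le1/4$ and condition on a value $\delta\in[-\tau,\tau]$.

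Let $\delta_{\rm med}$ be the sample median clipped to $[-\tau,\tau]$. By Lemma 3, its mean squared error is $O(1/m+\epsilon^2)$. If $\tau\ge1$, this suffices and we output it. Otherwise set
$$b=\max\{\tau,C_1\Lambda^{-3/2}\},\qquad\omega=tb,\qquad g(z)=\cos\sqrt{z/b},$$
where $C_1$ is a large constant. Then $b\lesssim1$ and $\omega\lesssim t^2\ell+t\Lambda^{-3/2}$, so it is enough to obtain error $O(1/m+\epsilon\omega)$. The function $g$ is entire. It satisfies $|g|\le2$ on $[-b,\infty)$ and $g'\le-1/(3b)$ on $[-b,b]$.

*Step 1: bounding the bias by a variance.* Let $G$ and $\Gamma$ be the mean and variance of the $m-1$ numbers $g(\delta+K_j)$. All but a fraction $\epsilon$ of them equal $g(\delta)$. Cauchy–Schwarz gives $(G-g(\delta))^2\le\epsilon\big(\Gamma+(G-g(\delta))^2\big)$. Together with $|g|\le2$, this yields
$$(G-g(\delta))^2\le2\epsilon\Gamma,\qquad\Gamma\le16\epsilon.\tag{7}$$

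*Step 2: estimating $G$ and $\Gamma$.* For $r=1,2$, define the real function $g_r(y)=\mathbb E\,g(y+\mathrm i\zeta)^r$, with $\zeta$ an independent standard normal. The variable $\xi_j+\mathrm i\zeta$ is rotation invariant, so the mean value property gives $\mathbb Eg_r(y+\xi_j)=g(y)^r$.

For complex $z$, we have $|\operatorname{Im}\sqrt z|^2=(|z|-\operatorname{Re}z)/2\le\operatorname{dist}(z,[0,\infty))$. Hence, for $y\ge-b$ and $R=|\xi_j+\mathrm i\zeta|$,
$$|g(y+\xi_j+\mathrm i\zeta)|\le\exp\big(1+\sqrt{R/b}\big).$$
Young's inequality gives $8\sqrt{R/b}\le R^2/4+Cb^{-2/3}$, and $\mathbb Ee^{R^2/4}=2$. For large $C_1$, it follows that
$$\mathbb Eg_r(X_j)^4\lesssim e^{Cb^{-2/3}}\le e^\Lambda\lesssim\kappa.$$

Let $\widehat G$ be the average of the $g_1(X_j)$, clipped to $[-2,2]$. Let $\widehat\Gamma$ be the average of the $g_2(X_j)$, minus $\widehat G^2$. The fourth-moment bound for independent sums gives
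$$\mathbb E(\widehat G-G)^4+\mathbb E(\widehat\Gamma-\Gamma)^4\lesssim\kappa/m^2=t^4/\kappa.\tag{8}$$

*Step 3: deciding whether to trust the row.* If $\widehat\Gamma\le t/b$, let $\widetilde\delta$ minimize $|g(\cdot)-\widehat G|$ over $[-\tau,\tau]$. Otherwise let $\widetilde\delta=0$.

In the first case, $g(\widetilde\delta)$ is the projection of $\widehat G$ onto an interval containing $g(\delta)$. By (7),
$$|\widetilde\delta-\delta|\le3b|\widehat G-G|+3b\sqrt{2\epsilon\big(t/b+|\widehat\Gamma-\Gamma|\big)}.$$
Since $\mathbb E|\widehat\Gamma-\Gamma|\lesssim t$, the last term has mean square $O(\epsilon\omega)$. For the first term, (8) gives
$$\mathbb E\big(3b|\widehat G-G|-\omega\big)_+^2\le\frac{81b^4\,\mathbb E(\widehat G-G)^4}{\omega^2}\lesssim\frac1m.$$

By (7) and (8), the second case has conditional probability at most
$$\mathbf 1\{\Gamma>t/(2b)\}+\Pr\big(|\widehat\Gamma-\Gamma|>t/(2b)\big)\lesssim\epsilon b/t+1/\kappa .$$
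The squared error in that case is $\delta^2$, and $\mathbb E\delta^2=t^2$. Integrating both cases over $|\delta|\le\tau$,
$$\mathbb E\big[(|\widetilde\delta-\delta|-\omega)_+^2;\ |\delta|\le\tau\big]\lesssim1/m+\epsilon\omega.\tag{9}$$

*Step 4: comparing with the median.* Let $\widehat\delta$ be the projection of $\delta_{\rm med}$ onto $[\widetilde\delta-\omega,\widetilde\delta+\omega]$. It lies between $\delta_{\rm med}$ and $\widetilde\delta$, and hence in $[-\tau,\tau]$. Comparing it with the projection of $\delta$ onto the same interval,
$$|\widehat\delta-\delta|\le\min\{|\delta_{\rm med}-\delta|,\,2\omega\}+\big(|\widetilde\delta-\delta|-\omega\big)_+ .$$
The first term has mean square $\lesssim1/m+\min(\epsilon,\omega)^2\le1/m+\epsilon\omega$. The second is bounded by (9). ∎
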